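\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Var}{Var}

\title{Vanishing Regularization Limit for One-Dimensional Mean-Variance Stopping: Equilibria and Avalanches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper identifies the limit of the entropy-regularized extended HJB system that Dong and Zheng introduced for mean-variance (MV) stopping. We treat one-dimensional diffusions reducible to unit volatility and smooth bounded drift, smooth rewards of at most exponential growth, and any finite horizon and risk aversion. Along subsequences, the regularized values converge to the exact MV value of a Markov stopping rule. This rule is a first-order equilibrium: the equilibrium inequality holds almost everywhere, and an integrated inequality for small-probability deviations holds across the free boundary. The limit solves the formally predicted variational system with two amendments. It may randomize on the contact set, and it may jump in time. Jumps obey an all-or-nothing law, in which the quadratic term of Dong and Zheng reappears with the opposite sign. A backward induction imitating this law shows that pure first-order equilibria exist under the same assumptions.
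\end{abstract}

\section{Introduction}
Let $X$ be a diffusion and $f$ a reward. In the MV stopping problem one looks for a stopping time $\tau\le T$ that makes
\begin{equation}\label{MV}
J(t,x;\tau)=\E_{t,x}[f(X_\tau)]-\frac\gamma2\Var_{t,x}[f(X_\tau)]
\end{equation}
large, where $\gamma>0$. The variance destroys dynamic programming. Following Strotz \cite{Strotz}, one therefore regards the successive selves of the decision maker as players and seeks an equilibrium; see \cite{BKM}.

Existence is delicate. Pedersen and Peskir \cite{PP} study the sale of a geometric Brownian asset. Christensen and Lindensj\"o \cite{CL} characterize equilibria for one-dimensional diffusions with infinite horizon, and find parameters for which there is none in their sense. Bayraktar et al.\ \cite{BZZ} show non-existence in discrete time.

Dong and Zheng \cite{DZ} propose to construct equilibria by adding an entropy reward of weight $\lambda$, as in \cite{Dong}, and sending $\lambda$ to zero. They solve the regularized system for small horizons. A formal passage to the limit leads them to a variational system for the value $V$ and the mean $g$, with the constraint
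\begin{equation}\label{plus}
V+\frac\gamma2(f-g)^2\ge f .
\end{equation}
They leave the convergence open. Vanishing entropy has since been justified for drift control with non-exponential discounting \cite{WYZZ}. For stopping, Luo and Yu \cite{LY} prove convergence of penalization when uniform bounds and convergence or equicontinuity of the approximations are assumed. Their result on penalized equilibria also requires the nonlinearity in the mean to be concave, which excludes \eqref{MV}.

We identify the limit in dimension one, for smooth data as in Assumption \ref{ass} and with no hypothesis on the approximations or the free boundary.
\begin{itemize}
\item Every sequence $\lambda_n\to0$ has a subsequence along which the regularized solutions converge to the value and the mean of a Markov rule. These solve an amended variational system (Theorem \ref{main}).
\item The rule is a first-order equilibrium in the sense of Definition \ref{def} (Theorem \ref{equil}).
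\item Let $V_+,g_+$ be the value and the mean after an infinitesimal delay. At any date, each maximal interval on which
\begin{equation}\label{minus}
V_+-\frac\gamma2(f-g_+)^2<f
\end{equation}
lies entirely in the stopping region or entirely outside it (Theorem \ref{aval}). In the first case we speak of an \emph{avalanche}. Avalanches do occur.
\item A pure first-order equilibrium exists, as a subsequential limit of an explicit backward induction (Theorem \ref{pure}).
\end{itemize}
We do not prove uniqueness of the limit, or the pointwise equilibrium inequality at every point of the free boundary.

The difficulty is that the regularization does not act as a penalty for \eqref{plus}. Where $\gamma(f-g)^2>\lambda$, more stopping makes a violation of \eqref{plus} worse. The system behaves like a combustion model at high activation energy, with $g-f$ as the fuel; compare \cite{MW}, where a model with immobile fuel has a limit with hysteresis. The intensity can be exponentially large in $1/\lambda$, and then the entropy reward is of order one. Weak compactness does not exclude a dense cloud of tiny sets on which this happens, and such a cloud could leave an entropy term in the limit.

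We exclude it in three steps. A barrier shows that complete stopping on a very small interval spreads at once to a macroscopic one. Where this does not happen, an indefinite energy is bounded below, which yields a H\"older estimate uniform in $\lambda$. That estimate forces any point of exponentially large intensity to start a long chain of such points, and one-dimensional paths cannot avoid the chain. We borrow Levine's link between negative energy and blow-up \cite{Levine}, the absorption argument used for the harmonic map flow \cite{Struwe}, and the doubling argument of \cite{PQS}. The last step is in the spirit of \v Sver\'ak's use of connected sets in planar shape optimization \cite{Sverak}.

Section 2 formulates the problem. Section 3 proves the uniform estimates and Section 4 passes to the limit. Section 5 contains the pure equilibria and an example, and Section 6 concludes. The appendices supply some potential theory and the lemma on chains.

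\section{Mean-Variance Stopping and its Regularization}
We fix $T$ and let $t$ range over $(-\infty,T]$, so that all horizons are treated together. The state satisfies
$$dX_t=b(t,X_t)\,dt+dW_t,\qquad \cL=\tfrac12\partial_{xx}+b\,\partial_x ,$$
where $W$ is a one-dimensional Brownian motion.

\begin{assumption}\label{ass}
The functions $b$ and $f$ are smooth, $b$ and all its derivatives are bounded, and $|f|+|f'|+|f''|\le Ce^{C|x|}$.
\end{assumption}

A positive volatility $\sigma(x)$ is reduced to $1$ by the coordinate $\int dx/\sigma(x)$, and the assumption then refers to that coordinate. In particular it covers the sale of a geometric Brownian asset.

The regularized problem of \cite{DZ} adds the running reward $\lambda H(\pi)$, with $H(\pi)=\pi-\pi\log\pi\le1$, for stopping at intensity $\pi$. Its extended HJB system is
\begin{equation}\label{HJB}
\left\{\begin{aligned}
&(\partial_t+\cL)V^\lambda+\lambda\pi^\lambda-\tfrac\gamma2|\partial_xg^\lambda|^2=0,\qquad
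(\partial_t+\cL)g^\lambda=\pi^\lambda(g^\lambda-f),\\
&\pi^\lambda=\exp\big(-[V^\lambda+\tfrac\gamma2(f-g^\lambda)^2-f]/\lambda\big),\qquad V^\lambda(T,\cdot)=g^\lambda(T,\cdot)=f .
\end{aligned}\right.
\end{equation}
The parabolic systems in \cite{DZ} display $\gamma$ in front of the gradient term. The functional \eqref{MV} gives $\gamma/2$, as in their elliptic system. By a solution we mean a classical solution that grows at most exponentially in $x$, locally uniformly in $t$.

A \emph{Markov rule} $(\cC,\nu)$ consists of an open set $\cC\subset\{t<T\}$ and a nonnegative Radon measure $\nu$ on $\cC$ that is the measure of a continuous additive functional $\Lambda$. If $\nu=\pi\,dt\,dx$, then $\Lambda_r=\int_t^r\pi(r',X_{r'})\,dr'$. Local times, as in \cite{BCL}, are also allowed. Let $\cS$ be the complement of $\cC$, and let $\tau_\cC$ be the first $r\ge t$ with $(r,X_r)\in\cS$. The rule stops at
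$$\tau=\tau_\cC\wedge\inf\{r\ge t:\Lambda_r\ge\Theta\},$$
where $\Theta$ is an independent unit exponential variable. It is \emph{pure} if $\nu=0$. Its value and mean are $V(t,x)=J(t,x;\tau)$ and $g(t,x)=\E_{t,x}f(X_\tau)$.

We use the perturbations of \cite[Definition 2.1]{DZ}. For $v\ge0$, the time $\tau^{\varepsilon,v}$ stops at rate $v$ during $[t,t+\varepsilon)$ and follows the rule from $t+\varepsilon$ on. When the limits exist, put
$$V_+(t,x)=\lim_{\varepsilon\downarrow0}J(t,x;\tau^{\varepsilon,0}),\qquad g_+(t,x)=\lim_{\varepsilon\downarrow0}\E_{t,x}f(X_{\tau^{\varepsilon,0}}).$$
Suppose the player at $(t,x)$ uses $\tau^{\varepsilon,v}$ with probability $\theta$ and $\tau$ otherwise. We write $\Gamma^{\varepsilon,v}(t,x)$ for the derivative of her payoff at $\theta=0$.

\begin{definition}\label{def}
A Markov rule is a \emph{first-order equilibrium} if the following hold for every $v\ge0$.
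\begin{enumerate}
\item[(E1)] At almost every $(t,x)$, and at every point of $\cC\setminus\supp\nu$ and of the interior of $\cS$,
$$\liminf_{\varepsilon\downarrow0}\frac{J(t,x;\tau)-J(t,x;\tau^{\varepsilon,v})}{\varepsilon}\ge0 .$$
\item[(E2)] For every compact $K\subset\{t<T\}$, $\ \iint_K(\Gamma^{\varepsilon,v})^+\,dx\,dt=o(\varepsilon)$.
\end{enumerate}
\end{definition}

Condition (E2) takes the place of smooth fit, since a convex kink of $V$ would contribute a term of order $\varepsilon$. The notion is weaker than that of \cite{CL}, which is imposed at every point and also requires $V\ge f$.

\section{Uniform Estimates for the Regularized Problem}
Multiplying $f,V,g,\lambda$ by $\gamma/2$, we take $\gamma=2$ in all proofs. We use the remaining time $s=T-t$ and write $P=(s,x)$. A point is \emph{lower} than another if its $s$ is smaller, so the diffusion moves downward. Put $\cD=\partial_s-\cL$, $\cD_0=\partial_s-\frac12\partial_{xx}$, $\mu=\cL f$, and
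$$Q_r(P)=[s-r^2,s]\times[x-r,x+r],\qquad Q^*_r(P)=[s-r^2,s+r^2]\times[x-r,x+r].$$
Dropping the index $\lambda$, define
$$u=g-f,\qquad z=V-f,\qquad y=z-u^2,\qquad w=z+u^2,\qquad\text{so that } \pi=e^{-w/\lambda}.$$
With $F=\mu-(f')^2-2f'u_x-2\mu u$, the system \eqref{HJB} gives
\begin{align}
\cD u&=\mu-\pi u,\qquad \cD z=\mu-(f'+u_x)^2+\lambda\pi,\label{uz}\\
\cD w&=\mu(1+2u)-(f'+u_x)^2-u_x^2-(2u^2-\lambda)\pi,\label{w}\\
\cD y&=F+(\lambda+2u^2)\pi=F-\pi y+\lambda H(\pi).\label{y}
\end{align}
Let $\phi$ solve $\cD\phi=F$ with $\phi(0,\cdot)=0$.

To \emph{rescale by $r\le1$ at $(s_0,x_0)$} means to compose with $(s,x)\mapsto(s_0+r^2s,x_0+rx)$. This multiplies $b,f'$ by $r$ and $\mu,\pi$ by $r^2$. Local statements take place in a fixed compact subset of $\{s>0\}$. Constants may depend on that set, but not on $\lambda$ or on the scale.

\begin{lemma}\label{bounds}
For $\lambda\in(0,1]$ the system \eqref{HJB} has a solution on $(-\infty,T]\times\R$. Every solution satisfies, for $s$ in bounded sets,
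\begin{equation}\label{sup}
|u|+|y|+|\phi|+\E_{t,x}\int_t^T\pi|u|\,dr\le Cse^{C|x|}.
\end{equation}
The functions $\phi$ are locally H\"older continuous uniformly in $\lambda$. If $Q_{2r}^*$ lies in the fixed compact set, then
\begin{equation}\label{L1}
\iint_{Q^*_r}\big(u_x^2+\pi|u|+\lambda\pi\big)\le Cr .
\end{equation}
\end{lemma}
\begin{proof}
The inequality $\cD|u|\le|\mu|-\pi|u|$ bounds the first and last terms of \eqref{sup}. Write $F=F_0-2\partial_x(f'u)$, where $F_0$ contains no derivative of $u$. Gaussian bounds for the transition density and its gradient then bound $\phi$, and interior estimates give its H\"older continuity. By \eqref{y}, $y\ge\phi$. Also $y\le z$, and $\cD z\le|\mu|+1$ where $z>0$. This proves \eqref{sup}. To get \eqref{L1}, test $\cD(u^2)\le C-u_x^2$, $\cD|u|\le C-\pi|u|$ and $\cD(y-\phi)\ge\lambda\pi$ with a cutoff.

If $f',f''$ are bounded, the Duhamel form of the system for $(u,y)$ is locally solvable in the supremum norm by contraction, and the preceding estimates prevent blow-up. In general we truncate $f$ and pass to the limit by interior estimates, using $\pi\le e^{-y/\lambda}$.
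\end{proof}

The main estimate assumes that $y$ is negative both below \emph{and above} the point considered. The hypothesis above the point says that no explosion is about to occur.

\begin{theorem}\label{holder}
For $m>0$ there are $C$ and $\lambda_0>0$ with the following property. If $\lambda\le\lambda_0$, $R\le1$, $y\le-m$ on $Q_R^*(P)$ and $w\ge-m/8$ on $Q_R(P)$, then
$$\osc_{Q_{\theta R}(P)}(u,y)\le C\theta^{1/4}\qquad\text{for }0<\theta\le1.$$
\end{theorem}
\begin{proof}
In Steps 1--3 we suppose that, for a small $\delta=\delta(m)$ and all small $\lambda\le\delta$,
\begin{equation}\label{small}
y\le-m\ \text{ on }Q^*_{2r},\qquad w\ge-m/8\ \text{ on }Q_r,\qquad \osc_{Q_r}(u,y)\le\delta .
\end{equation}
We rescale by $r$, so that $\pi=r^2e^{-w/\lambda}$. Steps 4 and 5 remove the smallness assumption.

{\it Step 1. A change of unknown.} Put
$$\kappa=2-24\lambda/m,\qquad q=w-\lambda\log\big(\kappa\max(u^2,m/8)\big),\qquad \Pi=r^2e^{-q/\lambda}.$$
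Then $|q-w|\le C\lambda$, and $\Pi$ is comparable to $\pi$. On $\{w>-3m/4\}$, which contains $\{q\ge-m/2\}$, we have $2u^2=w-y>m/4$. There $\Pi=\kappa u^2\pi$ and
$$\cD q=\mu(1+2u-2\lambda/u)-(f'+u_x)^2-(1+\lambda/u^2)u_x^2-(2u^2-3\lambda)\pi .$$
Since $0\le2u^2-3\lambda-\kappa u^2\le C\lambda$, on this set
\begin{equation}\label{q}
\cD q+\Pi\le C_0,\qquad |\cD q+\Pi|\le C(1+u_x^2+\lambda\Pi).
\end{equation}
On $Q_1$ we have $q-z=u^2-\lambda\log(\kappa u^2)$. Hence the first derivatives of $(q,z)$ and of $(u,y)$ are comparable.

{\it Step 2. An energy inequality.} On $Q_1$ define
$$e_1=\tfrac14q_x^2+\lambda\Pi,\qquad e=e_1+\tfrac14z_x^2,\qquad \mathbf R=(R_1,R_2)=\big(\tfrac12q_{xx}-\Pi,\ \tfrac12z_{xx}\big).$$
By \eqref{uz}, \eqref{q} and $\lambda\Pi_x=-\Pi q_x$,
\begin{equation}\label{poh}
|(q_s,z_s)-\mathbf R|\le C(1+e),\qquad \partial_xe_1=q_xR_1,\qquad \partial_xe=q_xR_1+z_xR_2 .
\end{equation}
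Let $\chi\in C_c^\infty(-1,1)$ be a cutoff equal to $1$ on $[-\frac12,\frac12]$. Put $\tilde q=q-\inf_{Q_1}q+\lambda$ and $\tilde z=z-\inf_{Q_1}z$. At each time, integration by parts gives
$$\int\chi^4e\big(\tfrac12q_x^2+\tfrac12z_x^2+\tilde q\,\Pi\big)=-\int\chi^4e(\tilde qR_1+\tilde zR_2)-\tfrac12\int(\chi^4e)_x(\tilde qq_x+\tilde zz_x).$$
Since $\tilde q\ge\lambda$, the left side is at least $\int\chi^4e^2$. Since $\tilde q,\tilde z\le C\delta$, the right side is at most $C\delta\int(\chi^4e|\mathbf R|+\chi^3e^{3/2})$. Young's inequality yields
\begin{equation}\label{GN}
\int\chi^4e^2\le C\delta^2\int\chi^4|\mathbf R|^2+C .
\end{equation}
The energy $E(s)=\int\chi^4(\frac14q_x^2+\frac14z_x^2-\lambda\Pi)\,dx$ satisfies
$$E'=-\int\chi^4(R_1q_s+R_2z_s)-2\int\chi^3\chi'(q_xq_s+z_xz_s)\le-\tfrac12\int\chi^4|\mathbf R|^2+C\int\chi^4e^2+C .$$
We fix $\delta$ so small that \eqref{GN} gives
\begin{equation}\label{energy}
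E'+\tfrac14\int\chi^4|\mathbf R|^2\le C .
\end{equation}
As $q$ is a bounded subsolution, Caccioppoli's inequality and \eqref{L1} give a time in $(-\frac12,-\frac14)$ at which $E\le C$.

{\it Step 3. The lower bound $E(0)\ge-C$.} Choose a smooth $k$ with $0\le k(a)\le r^2e^{-a/\lambda}$, equal to this upper bound for $a\ge-m/4$ and to $0$ for $a\le-m/2$. Let $K(a)=\int_a^\infty k$. By \eqref{q}, the function $\bar q=\max(q,-m/2)$ satisfies $\cD\bar q+k(\bar q)\le C_0$ on all of $Q_2^*$. Let $\hat q$ solve
$$\cD\hat q+k(\hat q)=C_0\quad\text{in }(0,2)\times(-2,2),$$
with parabolic boundary values $\bar q$. Comparison gives $q\le\hat q\le C$. Therefore $K(\hat q)\le\lambda\Pi$. By \eqref{L1} and Caccioppoli's inequality,
$$\int_0^1\!\!\int_{-1}^1\big(\hat q_x^2+K(\hat q)\big)\le C .$$
For $\hat E=\int\chi^4(\frac14\hat q_x^2-K(\hat q))\,dx$ we have
$$\hat E'=-\int\chi^4\hat q_s(\hat q_s-b\hat q_x-C_0)-2\int\chi^3\chi'\hat q_x\hat q_s\le C\int_{-1}^1(1+\hat q_x^2).$$
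Hence $\hat E(0)\ge\int_0^1\hat E-C\ge-C$. On $\{0\}\times[-1,1]$ we have $\hat q=q\ge-m/4$, so $E(0)\ge\hat E(0)\ge-C$.

Integrating \eqref{energy} and using \eqref{poh} and \eqref{GN}, we conclude that
\begin{equation}\label{diss}
\iint_{Q_{1/2}}\big(u_s^2+y_s^2+u_x^4+y_x^4+|\partial_x\sqrt{e_1}|^2\big)\le C .
\end{equation}
By Poincar\'e's inequality, the mean oscillation of $(u,y)$ on a subcylinder of radius $\rho$ is at most $C(\rho^{1/2}+\rho^{1/4})$. So $(u,y)$ is uniformly $\frac14$-H\"older on $Q_{1/2}$ in the parabolic metric.

{\it Step 4. Reduction to an ancient solution.} Return to the original variables. For $P'\in Q_{R/2}(P)$, let $r(P')$ be the largest $r\le R/4$ with $\osc_{Q_r(P')}(u,y)\le\delta$. By Steps 1--3 it suffices to prove $r(P)\ge c_0R$ for small $\lambda$, with a fixed $c_0>0$.

Otherwise there are examples with $\lambda_j\to0$ and $L_j=(R_j/r(P_j))^{1/2}\to\infty$. Start from $P'=P_j$. Whenever $Q_{L_jr(P')}(P')$ contains a point where $r<r(P')/2$, move to that point. This procedure terminates, and the total displacement is $o(R_j)$. Rescale by $r_j=r(P')$ at the final point. Then \eqref{small} holds at scale $\frac12$ around every point of $Q_{L_j}$. A subsequence converges locally uniformly on $\{s\le0\}$ to a bounded pair $(u,y)$ whose oscillation on $Q_1$ is $\delta$. We have $u^2\ge m/8$, and may assume $u>0$.

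The rescaled intensities are $\exp(-(w+d_j)/\lambda_j)$, where $d_j=-\lambda_j\log r_j^2\ge0$. If $d_j\to\infty$, the limit is bounded and caloric, hence constant, a contradiction. So let $d_j\to d$. By \eqref{L1}, a subsequence of the intensities converges to a measure $\nu$ on $\{s<0\}$. Moreover $w+d\ge0$, with equality on $\supp\nu$. Thus $\tilde y=y+d$ satisfies
$$\cD_0u=-u\nu,\qquad \cD_0\tilde y=2u^2\nu=-\tilde y\nu .$$
The functions $q$ converge locally uniformly to $w$, and $\cD_0q$ is bounded in $L^1_{\rm loc}$. Hence their gradients converge in $L^2_{\rm loc}$. Also $\lambda\Pi\to0$ in $L^1_{\rm loc}$. So \eqref{diss} shows that $u_s\in L^2_{\rm loc}$ and that $|w_x(s,\cdot)|$ is continuous for almost every $s$.

{\it Step 5. The ancient solution is constant.} Along Brownian motion run down to $s=-\infty$, the bounded subcaloric function $u$ tends in mean to $\sup u$. Likewise $\tilde y$ tends to $\inf\tilde y$. Put $c=-\inf\tilde y/(2\sup u)$ and $\zeta=\tilde y+2cu$. Since $\cD_0\zeta=-\zeta\nu$, the function $|\zeta|$ is subcaloric. It tends in mean to $0$, so $\zeta=0$ and
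$$w+d=2u(u-c).$$
Consequently $u\ge c$, $u$ is caloric where $u>c$, and $|u_x(s,\cdot)|$ is continuous for almost every $s$.

Each set $\{u(s,\cdot)>c\}$ is an interval. Indeed, from a point of $\{u>c\}$ a downward Brownian path stays in $\{u>c\}$ forever with positive probability, because $u-c$ is a bounded martingale until it vanishes. Two independent paths meet almost surely. So any two points of $\{u(s,\cdot)>c\}$ are the ends of two downward curves in $\{u>c\}$ that meet. The minimum principle gives $u>c$ between the curves.

Outside this interval $u_x=0$. For almost every $s$, continuity of $|u_x|$ then forces $u_x$ to vanish at its finite endpoints. Hence $u_{xx}$ has no singular part, and $\cD_0u=0$ everywhere. So $u$ is constant, and so is $y$. This contradiction completes the proof.
\end{proof}

\section{The Limit and the Original Problem}
\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $(V^{\lambda_n},g^{\lambda_n})$ solve \eqref{HJB} with $\lambda_n\to0$. There are a subsequence and a Markov rule $(\cC,\nu)$ whose value $V$ and mean $g$ have the following properties.
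\begin{enumerate}
\item The limits $V_+,g_+$ exist on $\{t<T\}$. The jump set $\Sigma=\{g_+\ne g\}$ is a Lebesgue null subset of $\cS$, and $V,g$ are continuous at every point outside $\Sigma$.
\item $(V^{\lambda_n},g^{\lambda_n})\to(V,g)$ uniformly on compact sets disjoint from $\Sigma$. Also $\int_t^\cdot\pi^{\lambda_n}dr\to\Lambda$ in probability, locally uniformly on $[t,\tau_\cC)$.
\item We have $\partial_xg\in L^2_{\rm loc}$, the distributions $(\partial_t+\cL)g$ and $(\partial_t+\cL)(V-\frac\gamma2g^2)$ are Radon measures, and
\begin{equation}\label{VI}
\left\{\begin{aligned}
&V+\tfrac\gamma2(f-g)^2\ge f\ \text{ in }\cC,\text{ with equality on }\supp\nu,\\
&(\partial_t+\cL)V=\tfrac\gamma2|\partial_xg|^2,\qquad(\partial_t+\cL)g=(g-f)\nu\ \text{ in }\cC,\\
&V=g=f,\qquad |V_+-f|\le\tfrac\gamma2(f-g_+)^2\ \text{ on }\cS\cap\{t<T\},\\
&(\partial_t+\cL)(V-\tfrac\gamma2g^2)+\gamma g\,(\partial_t+\cL)g\le0\ \text{ in }\{t<T\}.
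\end{aligned}\right.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
In an open set disjoint from $\Sigma$, the chain rule turns \eqref{VI} into
$$\min\big\{-(\partial_t+\cL)V+\tfrac\gamma2|\partial_xg|^2,\ V+\tfrac\gamma2(f-g)^2-f\big\}=0$$
in the sense of measures, with $(\partial_t+\cL)g=0$ where the second entry is positive. These are the equations predicted in \cite{DZ}. The amendments are the set $\Sigma$ and the possibility that $g\ne f$ on the contact set.
\end{remark}

We prepare the proof. From now on the index $n$ marks the regularized quantities. The functions $u_n^\pm$ and $\phi_n-y_n$ are subsolutions in the sense of Appendix \ref{pot}. Along a subsequence, $\phi_n$ converges locally uniformly and $(u_n,y_n)\to(u,y)$ in $L^1_{\rm loc}$. We use the versions of $u,y$ specified in Appendix \ref{pot}.

A \emph{blow-up} at $P$ is an $L^1_{\rm loc}(\R^2)$ limit of rescalings of $(u,y)$ at $P$, with scales tending to $0$. By (A1) and (A2), blow-ups exist and equal the constant $(u,y)(P)$ on $\{s<0\}$. The bound on $\lambda\pi$ in \eqref{L1} gives
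\begin{equation}\label{wpos}
w=y+2u^2\ge0
\end{equation}
almost everywhere, hence everywhere. We also have, for $A\ge0$,
\begin{equation}\label{sector}
y(P)+A|u(P)|\le0\quad\Longrightarrow\quad\limsup_{n\to\infty,\ P'\to P}(y_n+A|u_n|)(P')\le0 .
\end{equation}
Indeed, $\cD(y_n\pm Au_n-\phi_n)\le C-\pi_n(y_n\pm Au_n)$ by \eqref{y}. So for each $\epsilon>0$, the function $(y_n\pm Au_n-\phi_n+\phi_n(P)-\epsilon)^+$ is a subsolution near $P$. Its limit vanishes at $P$, and (A1) gives \eqref{sector}.

The next lemma describes how stopping spreads.

\begin{lemma}\label{flame}
Let $y(P)<0$ and $A=-y(P)/|u(P)|$, so that $|u(P)|\ge A/2$. There are $m\in(0,A^2/80)$ and a cylinder $U=Q^*_\rho(P)$ such that $y_n+A|u_n|\le m$ on $U$ for large $n$, and the following holds. If $P_n\to(s',x')\in U$ and $y_n(P_n)\ge-m$ along a subsequence, then $|u|\le A/6$ almost everywhere in $U\cap\{s>s'\}$.
\end{lemma}
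\begin{proof}
Let $M>A$ bound $|u_n|$ near $P$. We choose $m$ below, depending only on $A$ and $M$. By \eqref{sector}, $y_n+A|u_n|\le m$ on some cylinder $Q^*_{\rho_1}(P)$ for large $n$. We take $\rho$ much smaller than $\rho_1$. Write $P_n=(s_n,x_n)$, $m_1=A^2/50$ and $r=e^{-m_1/\lambda_n}$.

Let $\tilde y=y_n-\phi_n+\phi_n(P_n)$. By \eqref{y}, $\cD\tilde y\le\lambda_ne^{-y_n/\lambda_n}$. After rescaling by $r$ at $P_n$, we thus have $\cD\max(\tilde y,-m_1)\le\lambda_n$ on cylinders that exhaust the plane. Moreover
$$\max(\tilde y,-m_1)\le m-\min(A|u_n|,m_1)+o(1).$$
With $G$ the standard Gaussian density, the mean value inequality at the origin gives $\int G\,|u_n(-1,\cdot)|\le Cm+o(1)$. Since $|u_n|$ is a subsolution, the Cauchy--Schwarz inequality gives $|u_n(0,x)|\le C\sqrt m+o(1)$ for $|x|\le1$. Fix $m$ so that this is less than $A/8$.

Return to the original variables. Where $A/8\le|u_n|\le A/4$, we have $w_n\le m-A|u_n|/2\le-A^2/20$. Hence
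\begin{equation}\label{burn}
\cD|u_n|\le C-\tfrac A8e^{A^2/(20\lambda_n)}\,1_{\{A/8\le|u_n|\le A/4\}} .
\end{equation}
Choose $\Psi\in C^2(\R)$ with $\Psi=A/8$ on $(-\infty,0]$, $\Psi'>0$ on $(0,\infty)$, $\Psi''=-\Psi'$ where $\Psi\ge A/4$, and $\Psi(1)>M$. Consider
$$\bar u(s,x)=\Psi\Big(\frac{|x-x_n|}{r}-\frac{s-s_n}{4r^2}\Big),\qquad s\ge s_n .$$
It exceeds $|u_n|$ at $s=s_n$. It satisfies $\cD\bar u\ge-Cr^{-2}$ everywhere, and $\cD\bar u\ge cr^{-2}$ with $c>0$ where $A/4\le\bar u\le M$. Since $r^{-2}=e^{A^2/(25\lambda_n)}$, inequality \eqref{burn} excludes a first contact point as long as $\{\bar u\le M\}$ stays inside $Q^*_{\rho_1}(P)$.

So at a time $s_n+O(r)$ we have $|u_n|\le A/8$ for $|x-x_n|\le\rho_1/2$. If $\rho$ is small enough, the inequality $\cD|u_n|\le C$ keeps $|u_n|\le A/6$ in the part of $U$ above that time.
\end{proof}

Define $\cC$ as the set of points near which $(u_n,y_n)$ converges uniformly to a continuous limit that is nowhere $(0,0)$. If $y(P)>0$, then $y_n>0$ near $P$ for large $n$ by (A1). So $\pi_n\le1$ there, and $P\in\cC$. Thus
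\begin{equation}\label{yS}
y\le0\quad\text{on }\cS .
\end{equation}
The key criterion uses the tangent lines of the parabola $w=0$. Put
$$\ell_c(u,y)=y+4cu-2c^2=w-2(u-c)^2 .$$

\begin{lemma}\label{key}
If some blow-up at $P$ satisfies $\ell_c\ge0$ almost everywhere for some $c\neq0$, then $P\in\cC$.
\end{lemma}
\begin{proof}
We may assume $y(P)\le0$. If $y(P)<0$, take $A,m$ from Lemma \ref{flame}. Then $y_n\le-m$ near $P$ for large $n$. For otherwise the blow-up has $|u|\le A/6$ on $\{s>0\}$. Since $-2u^2\le y\le-A|u|$, it vanishes there, whereas $\ell_c(0,0)<0$. If $y(P)=0$, put $m=1$; in this case $y_n(P')\to0$ as $n\to\infty$ and $P'\to P$.

Call a point \emph{hot} if $w_n\le-m/8$ in the first case, and if $\pi_n>1$ in the second. It suffices to show that some neighborhood of $P$ has no hot points for large $n$. Indeed, Theorem \ref{holder} or linear estimates then give equicontinuity. The limit at $P$ is the blow-up, which is not $(0,0)$.

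Suppose instead that hot points $P_n$ tend to $P$ along a subsequence. By a diagonal argument, choose scales $\rho_n\to0$ with $\rho_n\ge\lambda_n$ such that, after rescaling at $P$, we have $P_n\to0$ and $(u_n,y_n)$ converges to the given blow-up. We work on the rescaled cylinder of radius $\rho_n^{-1/2}$ and use the terminology of Appendix \ref{chains}. Set
$$\ell_n=\ell_c(u_n,y_n)-\phi_n+\phi_n(P),\qquad\eta=\min\Big(\frac{c^2}8,\frac m{2000}\Big),\qquad D=e^{-3\eta/\lambda_n}.$$

{\it Step 1. Roots.} In the original variables, $\cD\ell_n=4c\mu+\pi_n(\lambda_n+2(u_n-c)^2-2c^2)$. Where $\ell_n\ge-3\eta$ we have $w_n\ge2(u_n-c)^2-4\eta$. So either $|u_n-c|\ge|c|/2$ and $\pi_n\le1$, or the coefficient of $\pi_n$ is negative. In the rescaled variables, therefore,
\begin{equation}\label{ell}
-Ce^{4\eta/\lambda_n}\le\cD\ell_n\le C\rho_n^2\qquad\text{on }\{\ell_n\ge-3\eta\}.
\end{equation}
Let $\ell_n(s',x')\le-2\eta$, and put $Z'=\{\ell_n+D^{-3/2}(s-s')\le-2\eta\}$. At points of $Q_D(s',x')$ where equality holds, the function defining $Z'$ is a strict supersolution by \eqref{ell}. So every point of $Z'\cap Q_D(s',x')$ has strictly lower points of $Z'$ arbitrarily close to it. By Lemma \ref{descent}, the point $(s',x')$ is $D$-rooted in $Z_n=\{\ell_n\le-\eta\}$.

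{\it Step 2. A chain.} Consider first the case $y(P)<0$. Hot points satisfy $\ell_n\le-2\eta$. We claim that each hot point $P'\in Q_2^*$ has a strictly lower hot point in $Q_{D^8}(P')$. If not, Theorem \ref{holder} applies with $R=\rho_nD^8$. It gives $w_n\le-m/16$ on a cylinder of original radius $\theta R$, with $\theta>0$ fixed. On that cylinder
$$\iint\lambda_n\pi_n\ge\theta^3\lambda_n^4\,e^{(m/16-72\eta)/\lambda_n}\to\infty,$$
contrary to \eqref{L1}. By Lemma \ref{descent}, a $D^8$-chain in $\{\ell_n\le-2\eta\}$ leads from $P_n$ out of $Q_1(P_n)$.

Now let $y(P)=0$. Then $\ell_n\ge-3\eta$ implies $|u_n|\ge|c|/4$, hence $w_n>0$ and $|\cD\ell_n|\le C\rho_n^2$. So $\ell_n(P_n)<-3\eta$. The argument of Step 1, applied to $\{\ell_n+\rho_ns\le-5\eta/2\}$, gives such a chain again.

{\it Step 3. Contradiction.} By \eqref{ell}, Lemma \ref{cross} applies to $\psi_n=(\ell_n+\eta)^+$. The limit of $\psi_n$ therefore has essential infimum $0$. But this limit is at least $\eta$.
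\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
{\it Step 1. Stopping on $\cS$ is complete.} By Lemma \ref{left}, outside a polar set the blow-up at $P$ equals $(u_0,y_0)=(u,y)(P)$ on $\{s<0\}$ and a constant $(u_1,y_1)$ on $\{s>0\}$. We claim that $(u_1,y_1)=(0,0)$ if $P\in\cS$.

Suppose not. By \eqref{wpos} and \eqref{yS}, $y_0=-A|u_0|$ for some $A\ge0$. By \eqref{wpos} and \eqref{sector}, $-2u_1^2\le y_1\le-A|u_1|$. So $u_1\ne0$ and $A\le2|u_1|$. Upper semicontinuity of $u^\pm$ gives $u_0u_1>0$ and $|u_1|\le|u_0|$. For $c=u_1$ we obtain
$$\ell_c(u_1,y_1)=y_1+2u_1^2\ge0,\qquad\ell_c(u_0,y_0)\ge2|u_1|\,(|u_0|-|u_1|)\ge0 .$$
Lemma \ref{key} gives $P\in\cC$, which proves the claim.

It follows that $(u,y)=(0,0)$ almost everywhere on $\cS$, since almost every point is a Lebesgue point. It also follows that, almost surely,
\begin{equation}\label{leftlim}
\text{the left limits of }(u,y)\text{ along }X\text{ are given by }(u,y)1_\cC .
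\end{equation}
At the terminal time this is a consequence of \eqref{sup}.

{\it Step 2. Randomization in $\cC$.} Let $K\subset\cC$ be compact. By \eqref{wpos}, there is $a>0$ such that $y\ge a$ on $K\cap\{|u|\le a\}$. Hence $\pi_n\le1+C\pi_n|u_n|$ on $K$. So, along a subsequence, $\pi_n$ converges to a Radon measure $\nu$ on $\cC$, and $\lambda_n\pi_n\to0$ in $L^1_{\rm loc}(\cC)$. On $\cC\cap\{w>0\}$ we have $\pi_n\to0$ locally uniformly. Uniform convergence and the $L^1$ bound on $\cD u_n$ give convergence of $\partial_xu_n$ in $L^2_{\rm loc}(\cC)$. The limit functions therefore satisfy the first two lines of \eqref{VI}.

Let $\sigma$ be the exit time from $K$, and let $\Lambda^n=\int_t^\cdot\pi_n\,dr$. By \eqref{sup}, $\E\Lambda^n_\sigma\le C$. Let $M^n$ be the martingale part of $u_n$ along $X$. It\^o's formula for $(u_n-u_j)^2$ gives
$$\E[M^n-M^j]_\sigma\le C\sup_K|u_n-u_j| .$$
So $\int u_n\,d\Lambda^n$ converges in probability, uniformly on $[t,\sigma]$ and in the starting point. Integrate against it a continuous function equal to $1/u$ on $\{|u|\ge a\}$. We find that $\Lambda^n$ converges in the same sense to a continuous additive functional $\Lambda$. Its measure is $\nu$, and $w\,d\Lambda=0$.

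{\it Step 3. The limit is the value of the rule.} Put $g_n=g^{\lambda_n}$ and $h_n=V^{\lambda_n}-g_n^2$. Since $\lambda H(\pi)=(\lambda+w)\pi$, It\^o's formula gives
\begin{align*}
g_n(t,x)&=\E_{t,x}\Big[\int_t^\sigma fe^{-\Lambda^n}d\Lambda^n+e^{-\Lambda^n_\sigma}g_n(\sigma,X_\sigma)\Big],\\
h_n(t,x)&=\E_{t,x}\Big[\int_t^\sigma(f-f^2+\lambda_n+w_n)e^{-\Lambda^n}d\Lambda^n+e^{-\Lambda^n_\sigma}h_n(\sigma,X_\sigma)\Big].
\end{align*}
As $n\to\infty$, the entropy term disappears because $w\,d\Lambda=0$. Now let $K$ exhaust $\cC$. By \eqref{leftlim}, the values of the two limit functions at time $\sigma$ tend to $f$ and $f-f^2$ at $X_{\tau_\cC}$. By \eqref{sup} and dominated convergence, the limits of $g_n$ and $h_n$ on $\cC$ are $\E f(X_\tau)$ and $\E(f-f^2)(X_\tau)$.

Thus the value and the mean of the rule correspond to $(u,y)1_\cC$. By \eqref{leftlim} and (A3), $V_+$ and $g_+$ exist and correspond to $(u,y)$. In particular $\Sigma=\cS\cap\{u\ne0\}$ is a null set. The third line of \eqref{VI} follows from \eqref{wpos} and \eqref{yS}. At $P\in\cS\setminus\Sigma$ we have $u=y=0$, so (A1) and \eqref{sector} give $(u_n,y_n)(P')\to0$ as $n\to\infty$ and $P'\to P$. This proves assertions 1 and 2.

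{\it Step 4. The global inequality.} Let $h=V-g^2$, $\alpha=(\partial_t+\cL)g$ and $\beta=(\partial_t+\cL)h$. For the regularized functions,
$$\alpha_n=\pi_nu_n,\qquad\beta_n+2f\alpha_n=-(\lambda_n+2u_n^2)\pi_n .$$
By \eqref{L1}, $\partial_xg\in L^2_{\rm loc}$, and $\alpha,\beta$ are Radon measures with $\beta+2f\alpha\le0$. On $\cS$ we have $g=f$. On $\cC$, Step 2 gives $\beta+2g\alpha=0$. This proves the last line of \eqref{VI}.
\end{proof}

\begin{theorem}\label{equil}
The rule constructed in Theorem \ref{main} is a first-order equilibrium.
\end{theorem}
\begin{proof}
We use calendar time. Let $p$ be the transition density of $X$ and $\mathfrak m$ the Lebesgue measure. By \eqref{sup}, the measures $|\alpha|$ and $|\beta+2f\alpha|$ have locally bounded potentials, and their masses on unit squares grow at most exponentially in $x$.

Fix $(t,x)\notin\Sigma$ and put $\mathsf p(r,x')=e^{-v(r-t)}p(t,x;r,x')1_{\{t<r<t+\varepsilon\}}$. The perturbation changes $g$ and $h$ at $(t,x)$ by
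$$\Delta g=\int\mathsf p\,d\big(\alpha+v(f-g)\mathfrak m\big),\qquad\Delta h=\int\mathsf p\,d\big(\beta+v(f-f^2-h)\mathfrak m\big).$$
To see this, test the definitions of $\alpha,\beta$ with the kernel between almost any two dates. Then let the dates tend to $t$ and $t+\varepsilon$ from inside the interval, using \eqref{leftlim}. We have
$$\Gamma^{\varepsilon,v}=\Delta h+2g(t,x)\Delta g,\qquad J(t,x;\tau^{\varepsilon,v})-J(t,x;\tau)=\Gamma^{\varepsilon,v}+(\Delta g)^2 .$$
By \eqref{VI}, $\beta+2g\alpha\le0$ and $f-f^2-h+2g(f-g)=f-V-(f-g)^2\le0$. With $\omega=|\alpha|+v|f-g|\mathfrak m$, it follows that
\begin{equation}\label{gain}
|\Delta g|\le\int\mathsf p\,d\omega,\qquad\Gamma^{\varepsilon,v}\le2\int\mathsf p\,|g-g(t,x)|\,d\omega .
\end{equation}
At almost every $(t,x)$ these bounds are $O(\varepsilon)$ and $o(\varepsilon)$ respectively. This is the parabolic Lebesgue differentiation theorem, applied to $\omega$ and to $|g-a|\omega$ for rational $a$. The same bounds hold in $\cC\setminus\supp\nu$ and in the interior of $\cS$, where $g$ is continuous and $\omega$ has a locally bounded density. This proves (E1).

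Integrating \eqref{gain} over $K$ gives
$$\frac1\varepsilon\iint_K(\Gamma^{\varepsilon,v})^+\le2\int\Big[\frac1\varepsilon\iint_{K\cap\{r-\varepsilon<t<r\}}p(t,x;r,x')\,|g(t,x)-g(r,x')|\,dx\,dt\Big]\omega(dr,dx').$$
By Step 1 of the previous proof, the bracket tends to $0$ outside a polar set. By (A4), $\omega$ does not charge that set. The bracket has a uniform Gaussian bound in $x'$, so dominated convergence proves (E2).
\end{proof}

\begin{theorem}\label{aval}
For the rule constructed in Theorem \ref{main} and each $t<T$, the set of $x$ satisfying \eqref{minus} is open. Each of its component intervals lies entirely in $\cC$ or entirely in $\Sigma$. The second case occurs for at most countably many $t$.
\end{theorem}
\begin{proof}
The set in question is $\{y(s_0,\cdot)<0\}$, where $s_0=T-t$. Let $P=(s_0,x_0)$ belong to it, and take $A,m,U$ from Lemma \ref{flame}. Since $|u(P)|\ge A/2$, that lemma gives $y\le-m$ almost everywhere in $U\cap\{s<s_0\}$. By (A2), $y(s_0,\cdot)\le-m$ near $x_0$. So the set is open.

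Suppose $P\in\cS$, and say $u(P)>0$. With $\Delta=f(X_\tau)-f(x)$, we have
$$\zeta:=(y+Au)1_\cC=\E_{t,x}[(1+A)\Delta-\Delta^2].$$
The Markov property gives, in calendar time and locally uniformly,
$$\zeta(t,x)=\E_{t,x}[\zeta(t_1,X_{t_1});\tau\ge t_1]+O(\sqrt{t_1-t}).$$
Every blow-up of $\zeta$ at $P$ vanishes on $\{s<0\}$, and therefore everywhere. So every blow-up of $(u,y)$ satisfies $y=-Au$.

If $y_n\le-m$ near $P$ for large $n$, a blow-up has $u>0$, hence $u\ge A/2$ by \eqref{wpos}. Then $\ell_{A/2}=A(u-A/2)\ge0$, and Lemma \ref{key} contradicts $P\in\cS$. Thus Lemma \ref{flame} applies with $P_n\to P$, and $|u|\le A/6$ almost everywhere in $U\cap\{s>s_0\}$.

At a point $(s_0,x)\in\cC$ near $P$, continuity would give $\sqrt{m/2}\le|u|\le A/6$. Hence
$$0\le w\le m-\tfrac23A|u|\le m-\tfrac23A\sqrt{m/2}<0,$$
which is absurd. So $\cS$ is both open and closed in $\{s_0\}\times\{y(s_0,\cdot)<0\}$. There it coincides with $\Sigma$, by \eqref{wpos}.

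Finally, each avalanche date is a fixed time of discontinuity of $y$ along $X$. A c\`adl\`ag process has at most countably many such times.
\end{proof}

\section{Further Discussions}
\subsection{Pure Equilibria by Backward Induction}
Theorem \ref{aval} suggests a scheme in which \eqref{plus} triggers stopping and \eqref{minus} determines its extent. Allow stopping at the dates $t_i=T-i/n$ only, and always stop at $T$. Given the rule after $t_i$, let $U_i(x)$ and $G_i(x)$ be the value and the mean of continuing from $(t_i,x)$. At $t_i$, stop on those connected components of
$$\big\{U_i-\tfrac\gamma2(f-G_i)^2\le f\big\}\qquad\text{that meet}\qquad\big\{U_i+\tfrac\gamma2(f-G_i)^2\le f\big\}.$$
Their union $B_i$ is closed, because distinct components can accumulate at a point only by shrinking to it.

\begin{theorem}\label{pure}
Under Assumption \ref{ass}, the values and means of this scheme converge in $L^1_{\rm loc}$, along a subsequence, to those of a pure Markov rule. That rule satisfies \eqref{VI} with $\nu=0$ and is a first-order equilibrium.
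\end{theorem}
\begin{proof}
Define $u_n,y_n,z_n,w_n,\phi_n$ as before. Between dates, \eqref{uz}--\eqref{y} hold with $\pi=0$. As $s$ crosses a date, $(u_n,y_n)$ is reset to $(0,0)$ on $B_i$, where $y_n\le0$. A reset increases $y_n$, and it decreases $u_n^\pm$, $z_n^+$ and $(y_n\pm Au_n)^+$. So we retain the bounds of Lemma \ref{bounds}, with $|\alpha_n|$ in place of $\pi|u|$ and without the term $\lambda\pi$. We also retain compactness, \eqref{sector}, and $\beta_n+2f\alpha_n\le0$.

After each reset $w_n\ge0$. Hence \eqref{w} and the $L^2$ bound on $\partial_xu_n$ give $\iint w_n^-\le C/n$ locally, which proves \eqref{wpos}. Define $\cC$ as before. If $y(P)>0$, there is no stopping near $P$ for large $n$, so \eqref{yS} holds.

We claim that under the hypothesis of Lemma \ref{key} there is no stopping near $P$ for large $n$. We may assume $y(P)\le0$ and $c>0$. Then the blow-up has $y\le0$, and so $u\ge c/2$. If the claim fails, rescale as in Lemma \ref{key} so that stopping points $P_n$ tend to $0$. Using the values after each reset, let
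$$Z_n=\{u_n+\rho_ns\le c/4\}\cap Q_3^* .$$
This set is closed and contains the stopping points of $Q_3^*$.

Every component of a set $B_i$ that meets $Q_2^*$ either leaves $Q_3^*$ or contains a point where $|u_n|\le c/8$ before the reset. If $y(P)=0$, take a point with $w_n\le0$; there $2u_n^2\le-y_n=o(1)$. If $y(P)<0$, take an endpoint; there $y_n=0$, and \eqref{sector} applies with $A>0$.

Between dates, $u_n+\rho_ns$ is a strict supersolution. So from every point of $Z_n\cap Q_2^*$, arbitrarily fine chains in $Z_n$ lead to a strictly lower point or out of $Q_2^*$, moving first along a component of $B_i$ if necessary. Lemmas \ref{descent} and \ref{cross} now apply to $\psi_n=(u_n-c/3)^+$. Its limit is at least $c/6$, a contradiction.

The claim gives Lemma \ref{key} for the scheme. It also shows that there is eventually no stopping near any $P\in\cC$: take $c=u(P)$ if this is nonzero, and otherwise note that $y(P)>0$. The proofs of Theorems \ref{main} and \ref{equil} now apply with $\Lambda^n=0$ on compact subsets of $\cC$.
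\end{proof}

\subsection{An Example of an Avalanche}
Let $\gamma=2$, $f(x)=x$ and $b=\varphi(s)(4+2\cos\epsilon x)$. Here $\varphi$ is smooth and nonincreasing, equals $1$ near $0$, vanishes for $s\ge1$, and has integral $\frac12$. We take the solutions $(u^\lambda,y^\lambda)$ given by the contraction in Lemma \ref{bounds}, which are periodic in $x$.

Let the superscript $0$ refer to waiting until $T$. In the variable $\epsilon x$, the drift and the diffusion vanish as $\epsilon\to0$. Hence, uniformly for $s\le3$,
$$u^0=(4+2\cos\epsilon x)\int_0^s\varphi+o(1),\qquad z^0=u^0-s+o(1),\qquad w^0_{xx}=o(1).$$
For small $s$, the kernel bounds in Lemma \ref{bounds} give $y^\lambda,y^0\ge s-Cs^{3/2}$. So $w^0$ first vanishes at a time $s_1=2+o(1)$. Fix a small $\epsilon$. The intensity is exponentially small as long as $w^\lambda\ge w^0/2$. A continuity argument therefore gives $(u^\lambda,y^\lambda)\to(u^0,y^0)$ for $s<s_1$.

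On the line $s=s_1$ we have $y^0\le-1$. By Theorem \ref{aval}, this line lies entirely in $\cC$ or entirely in $\Sigma$. In the first case a strip around it lies in $\cC$, by periodicity. There $\cD w\le-(1+u_x)^2-u_x^2\le-\frac12$, so $w$ would become negative. Hence the whole line is an avalanche. For $s>s_1$ the state is a martingale, so $g=f$ and $V\le f$, and \eqref{wpos} gives $V=f$.

In this example the whole family converges as $\lambda\to0$, and the limit is discontinuous. It stops at $(s_1,0)$ although $V_+-f=1+o(1)$ there. Players just before the avalanche would gain by waiting with probability one, but lose by waiting with small probability. This is why (E2) is stated for small probabilities.

\section{Conclusions}
For one-dimensional data satisfying Assumption \ref{ass}, vanishing regularization produces first-order equilibria of the MV stopping problem on every horizon, and no entropy survives in the limit. The term $\frac\gamma2(f-g)^2$ enters twice. With a plus sign it constrains continuation, and with a minus sign it determines how far stopping spreads. The gap between the two thresholds is also what makes pure equilibria possible.

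We do not know whether the limit is independent of the subsequence in general, or whether $\nu$ can be nonzero for an entropy limit. Higher dimensions are also open, since \eqref{poh}, the meeting of two Brownian paths and Lemma \ref{cross} all rely on dimension one.

\appendix
\section{Subsolutions and Their Left Limits}\label{pot}
A \emph{subsolution} is a locally bounded function $\psi$ such that, locally, $\cD\psi\le C$ in distributions. We always use the upper semicontinuous version for which $\psi(P)$ is the limit of the means of $\psi$ over $Q_r(P)$ as $r\to0$. A set is \emph{polar} if $(r,X_r)$ almost surely avoids it after the starting time. We use the following standard facts \cite{Doob,BG}.
\begin{enumerate}
\item[(A1)] Subsolutions with uniform local bounds are precompact in $L^1_{\rm loc}$. If $\psi_n\to\psi$ and $P_n\to P$, then $\limsup\psi_n(P_n)\le\psi(P)$.
\item[(A2)] The rescalings of $\psi$ at $P$ converge to the constant $\psi(P)$ in $L^1_{\rm loc}(\{s<0\})$.
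\item[(A3)] Along $X$, the function $\psi$ is almost surely right-continuous with left limits.
\item[(A4)] A measure with locally bounded potential does not charge polar sets.
\end{enumerate}
The next lemma is also classical \cite{Weil,Doob}. We include the short argument.

\begin{lemma}\label{left}
For $P$ outside a polar set, the rescalings of a subsolution $\psi$ at $P$ converge in $L^1_{\rm loc}(\{s>0\})$ to a constant $\check\psi(P)$. Almost surely, the left limits of $\psi$ along $X$ are given by $\check\psi$ at all times strictly between the starting time and $T$.
\end{lemma}
\begin{proof}
By Girsanov's theorem, we may replace $X$ by Brownian motion in statements about paths. By the Markov property, it suffices to start it from Lebesgue measure. Its time reversal is then a Brownian motion moving upward in $s$. By (A3), $\psi$ has right limits along the reversed path at all times.

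For each $P$, consider the essential upper and lower limits of $\psi$ at time $0+$ along the upward motion from $P$. By Blumenthal's law they are constants, say $\check\psi(P)$ and $\psi^\flat(P)$. By the strong Markov property, the right limit along the reversed path equals both $\check\psi$ and $\psi^\flat$ at each stopping time. By the optional section theorem, this holds at all times. So $\{\check\psi\ne\psi^\flat\}$ is polar. Outside this set, bounded convergence gives the statement on rescalings.
\end{proof}

\section{A Crossing Lemma}\label{chains}
An \emph{$\varepsilon$-chain} is a finite sequence of points with $P_{j+1}\in Q_\varepsilon(P_j)$. A point $P$ is \emph{$D$-rooted} in a closed set $Z$ if some compact connected subset of $Z\cap Q_D(P)$ contains $P$ and meets the bottom or the sides of $Q_D(P)$. We call that subset a root.

\begin{lemma}\label{descent}
Let $Z$ be closed and $P\in Z$. Suppose that from every point of $Z\cap Q_R(P)$ some $\varepsilon$-chain in $Z$ leads to a strictly lower point or out of $Q_R(P)$. Then an $\varepsilon$-chain in $Z$ leads from $P$ out of $Q_R(P)$. If the hypothesis holds for every $\varepsilon>0$, then $P$ is $R$-rooted in $Z$.
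\end{lemma}
\begin{proof}
Suppose that all points reachable from $P$ lie in $Q_R(P)$. A lowest point of their closure is itself reachable, and the hypothesis fails there. For the second statement, stop the chains on exit and take a Hausdorff limit as $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{cross}
Let $D=D_n\to0$ and $P_n\to0$, and let $Z_n$ be closed sets. Suppose that a $D^8$-chain of points that are $D$-rooted in $Z_n$ leads from $P_n$ out of $Q_1(P_n)$. Let $\psi_n\ge0$ be uniformly bounded on cylinders that exhaust the plane, and let $\psi_n=0$ on $Z_n$. Assume that $\cD\psi_n\le o(1)$, with drifts tending uniformly to $0$. Assume that $\psi_n$ is continuous, apart from resets to $0$ at discrete dates as in Theorem \ref{pure}. Then every $L^1_{\rm loc}$ limit of $\psi_n$ has essential infimum $0$.
\end{lemma}
\begin{proof}
Take a shortest such chain. A grid cell of size $D^{16}\times D^8$ contains at most two of its points, so it has $O(D^{-24})$ points.

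For a level $s^*$ and a Brownian motion $B$ started at $0$, put $\pr(s,x)=x-B_{s^*-s}$ for $s\le s^*$. The downward path from $(s^*,a)$ hits a set $Z$ exactly when $a\in\pr(Z)$. Let $I_n$ be the convex hull of the projections of the chain points below $s^*$. These points are consecutive in the chain.

{\it Step 1. The hull is large.} Fix $\epsilon>0$. We find $s^*$ and an interval $I$ such that $I\subset I_n$ with probability at least $1-\epsilon$ for large $n$. Along a subsequence, the chains converge in the Hausdorff metric to a connected compact set that contains $0$ and is not a point.

If two of its points have the same level, take $I$ strictly between them and $s^*$ slightly above that level. Otherwise the set is the graph of a continuous function $\xi$ on an interval $[s_1,0]$, and we take $s^*=0$. By Blumenthal's law, one of the two signs is almost surely taken by $\xi(-r)-B_r$ at arbitrarily small $r>0$. Say it is the positive sign. Since $\xi(-r)-B_r\to0$ as $r\to0$, the interval $I=[a,2a]$ works for small $a>0$.

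{\it Step 2. The roots fill the hull.} The projection of a root is an interval. We claim that its length is less than $D^3$ with probability at most $Ce^{-c/D}$, for some $c>0$.

If the root extends over a time at least $D^3$, select points of it at time intervals $D^4$. Then each of $\lfloor1/D\rfloor$ independent Brownian increments must lie within $D^3$ of a prescribed value, and each does so with probability at most $D$. Otherwise the root reaches a side of its cylinder. Then $B$ must move by $D/2$ within time $D^3$. This proves the claim.

So, with probability tending to $1$, the roots of all chain points below $s^*$ project onto intervals of length at least $D^3$. By the H\"older continuity of $B$, we may also assume that consecutive chain points project within $D^4$ of each other. On this event, the part of $I\cap I_n$ not covered by these intervals has measure at most $D^4(|I|D^{-3}+2)\to0$.

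{\it Step 3. Conclusion.} A path started uniformly on $\{s^*\}\times I$ hits $Z_n\cap Q_2^*$ with probability at least $1-\epsilon-o(1)$. By Girsanov's theorem, the vanishing drift changes this probability by $o(1)$. Optional stopping shows that the mean of $\psi_n(s^*,\cdot)$ over $I$ is at most $C\epsilon+o(1)$. Since $\psi_n$ is a subsolution, the same bound holds, with a larger constant, at all levels in a short interval above $s^*$ that does not depend on $n$. So the essential infimum of the limit is at most $C\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\end{document}
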